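# When Selection Helps Intervention: Causal Structure and Individual Effects from One Experiment

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments are usually run on subjects who were selected beforehand. Dai et al. (2025) showed that this destroys conditional independences and invariances on which causal discovery relies. We show that the same selection can make causal structure *more* identifiable than it would be without selection. We assume that each variable is increasing in a scalar noise, a condition that orients nothing by itself. The data are two unpaired distributions, from a control group and from one soft intervention with unknown targets. For every DAG, selection structure and target set, and for an open dense set of nonparametric mechanisms, we determine exactly which sparsest DAGs reproduce these data. The experiment reveals the skeleton and v-structures of the affected graph, and orients every edge at an *anchored* variable, a set given by a simple graphical rule. If all variables are affected and are ancestors of one selection variable, the whole DAG is identified unless some variable has all the others as parents. The effect of the intervention on each individual is then identified too. The proofs rest on a rank constraint that no pre-intervention selection can destroy.

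## 1 Introduction

Interventional causal discovery asks which conditional distributions change across experiments (Hauser & Bühlmann, 2012; Yang et al., 2018). One experiment rarely settles the graph. Even without selection, the number needed in the worst case grows with the number of variables (Eberhardt et al., 2005).

Dai et al. (2025) pointed out that subjects are normally enrolled before they are treated, and that this order matters. Selection makes a subject's noise terms dependent, and the subject carries those terms into the experiment. The authors characterized the conditional independences (CIs) and invariances that remain, and gave a sound algorithm, CDIS, based on them. CDIS never directs an edge into an ancestor of a selection variable, and invariances do not separate targeted from indirectly affected variables in that region. Yet the region is often the object of the study: in a trial on patients, it contains the causes of the disease.

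We ask whether this information is lost, or only invisible to CI tests. For rank-preserving mechanisms it is usually present, and selection supplies orientations that the same experiment on the general population could not.

**Contributions:** We give a constraint, implied by a missing edge, that holds under arbitrary dependence among the noises (§3.2). We characterize the sparsest DAGs that reproduce one generic experiment on a selected population (§3.3). We identify individual effects, determine the exact ambiguity in the mechanisms, and recover targets that invariance tests cannot (§3.4). We give a sound and complete population-level algorithm (§4). Proofs are in Appendix A and further related work is in Appendix B.

## 2 Motivation

### 2.1 Revisiting Selection Before Intervention

Let $\mathcal G$ be a DAG over $[D]\cup S$, where the selection variables $S_t$ have no children. A subject has baseline values $X$ and is enrolled with a probability that depends on $X$. An intervention on $I\subset[D]$ then replaces the mechanisms of its targets, and the subject's own noise generates new values $Y$. We observe the laws $p^{(0)}$ of $X$ and $p^{(1)}$ of $Y$ among enrolled subjects. No subject is measured twice.

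This is the interventional twin graph of Dai et al. (2025). They call two models Markov equivalent when their twin graphs imply the same CIs and invariances.

### 2.2 How Much Conditional Independence Can Miss

**Example 1.** Let $D\ge3$ and let $\mathcal G$ have every edge $i\to j$ with $i<j$, except $1\to D$. Intervene on variable $1$ only. Without selection, the variables $2,\dots,D-1$ can be ordered arbitrarily. All $(D-2)!$ resulting DAGs reproduce both distributions with the same target.

Now select on variable $D$. For $D=3$ this is the pest control example $1\to2\to3\to S$ of Dai et al. By their Lemmas 4 and 5, the twin graph implies no CI in $p^{(1)}$ and no invariance. Even the fully reversed DAG, with target $D$ and selection on $1$, is now Markov equivalent to the truth. Nevertheless, Theorem 2 will show that $\mathcal G$ is generically the only DAG with at most this many edges that reproduces the data. ∎

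### 2.3 Why Selection Carries Information

Suppose that the intervention moves a subject from $x$ to $T(x)$, and let $s(x)$ be the enrollment probability. Then

$$p^{(1)}(y)\;\propto\;p^{(1)}_{\text{unselected}}(y)\;s\big(T^{-1}(y)\big).$$

The last factor is evaluated at the baseline values, so the treated population retains a record of where its members came from. Markov equivalent DAGs can agree on both unselected distributions while disagreeing on who moved where. Selection makes that disagreement observable.

## 3 Causal Model and Identifiability under Selection

### 3.1 Rank-Preserving Interventions Under Selection

Call a smooth function *tame* if each of its derivatives of positive order is bounded.

**Definition 1 (Rank-preserving twin model).** A parameter $\theta\in\Theta(\mathcal G,I)$ consists of

- tame mechanisms $f_j^0,f_j^1$ with $\inf\partial_\epsilon f_j^k>0$, where $f_j^0=f_j^1$ for $j\notin I$;
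- tame functions $\sigma_t\le0$ of the parents of $S_t$.

With $\epsilon\sim\mathcal N(0,\mathrm{Id})$,

$$X_j=f_j^0(X_{\mathrm{pa}_{\mathcal G}(j)},\epsilon_j),\qquad Y_j=f_j^1(Y_{\mathrm{pa}_{\mathcal G}(j)},\epsilon_j),\qquad \Pr(S=\mathbf 1\mid \epsilon)=e^{\sum_t\sigma_t(X)}.$$

We write $X=F_0(\epsilon)$ and $Y=F_1(\epsilon)$, and call $T=F_1\circ F_0^{-1}$ the *individual-level map*.

Monotonicity in a scalar noise is the rank invariance assumption of, for example, Chernozhukov & Hansen (2005). Without selection it is no restriction on the two distributions, since any positive conditional density is generated by its quantile function.

We give $\Theta$ the topology of convergence of the values at the origin together with uniform convergence of each derivative of positive order. It is convex. It is also a Baire space, being the intersection of an open and a closed subset of a Fréchet space.

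The true model will be compared with a much larger class of rivals.

**Definition 2 (Explanation).** A DAG $\mathcal H$ over $[D]$ *explains* $(p^{(0)},p^{(1)})$ if both conditions below hold.

1. There are $C^1$ mechanisms $\tilde f_j^k(\cdot_{\mathrm{pa}_{\mathcal H}(j)},\epsilon_j)$, $k=0,1$, each an increasing diffeomorphism of $\mathbb R$ in $\epsilon_j$, and one noise law on $\mathbb R^D$ that the resulting maps $\tilde F_0,\tilde F_1$ send to $p^{(0)},p^{(1)}$.
2. Every variable with the same marginal under $p^{(0)}$ and $p^{(1)}$ is a source of $\mathcal H$.

An explanation is *sparsest* if no explanation has fewer edges.

The noise law is arbitrary, so a rival may invoke any selection, any hidden confounding and any targets. Condition 2 treats unchanged variables as context, whose joint law is absorbed into the noise law.

Let $A=\mathrm{de}_{\mathcal G}(I)\cap[D]$ be the affected variables, including $I$, and let $N=[D]\setminus A$. The *affected graph* $\mathcal G_A$ is the DAG over $[D]$ that keeps the edges of $\mathcal G$ pointing into $A$. From now on, parents, ancestors and adjacency refer to $\mathcal G_A$ unless another graph is named. A vertex is its own ancestor, and $\mathrm{fa}(j)=\mathrm{pa}(j)\cup\{j\}$.

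### 3.2 The Rank Property

Fix an order $\pi$ of the variables, written $\prec$. Let $C_b^k$ be the conditional distribution function of coordinate $b$ given the earlier coordinates under $p^{(k)}$, and let $C^k=(C_b^k)_b$. The Knothe–Rosenblatt map (Rosenblatt, 1952; Knothe, 1957), its inverse and its Jacobian are

$$T^\pi=(C^1)^{-1}\circ C^0,\qquad R^\pi=(T^\pi)^{-1},\qquad J^\pi_{ba}(y)=\frac{\partial T_b^\pi}{\partial x_a}\big(R^\pi(y)\big).$$

All three are determined by the observed distributions.

For a function $h(y)$, fix every coordinate except $y_a$ and $y_b$. Evaluate $h$ on a finite grid with rows indexed by values of $y_a$ and columns by values of $y_b$. Let $\mathrm{rk}_{ab}(h)$ be the supremum of the ranks of all matrices obtained this way.

**Definition 3 (Transport graph).** The DAG $\Gamma_\pi$ has the edge $a\to b$ if and only if $a\prec b$ and $\mathrm{rk}_{ab}(J^\pi_{ba})\ge D$.

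**Theorem 1 (Rank implications).** *If $\mathcal H$ explains the data and $\pi$ is a topological order of $\mathcal H$, then $\tilde F_1\circ\tilde F_0^{-1}=T^\pi$ and $\Gamma_\pi\subset\mathcal H$.*

Theorem 1 plays the role of the Markov property. It requires no genericity and holds for every noise law.

### 3.3 Equivalence Relations

For an ancestral set $W$, let $\mathrm{core}(W)$ be the set of ancestors of those vertices of $W$ that have a non-neighbor in $W$. Equivalently, repeatedly delete from $W$ a vertex that has all other remaining vertices as parents, and keep what is left.

**Definition 4 (Anchored variables).** Let $W_t$ be the set of ancestors in $\mathcal G_A$ of the parents of $S_t$. The *anchored* variables are

$$K=\bigcup_t\mathrm{core}(W_t).$$

Put $M=N\cup K$. The *anchored class* $\mathcal E$ consists of the DAGs that have the skeleton and v-structures of $\mathcal G_A$, and the same parents as $\mathcal G_A$ at every vertex of $M$.

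Thus two nonadjacent ancestors of one selection variable anchor themselves and all of their own ancestors.

Appendix A.2 constructs an open dense set $\Theta^*\subset\Theta(\mathcal G,I)$. On it, $N$ is exactly the set of variables with unchanged marginals, and the next three lemmas hold.

**Lemma 1 (What does every order reveal?).** *Every adjacency of $\mathcal G_A$ is an adjacency of $\Gamma_\pi$. If $\Gamma_\pi$ has no other adjacency, it has the v-structures of $\mathcal G_A$.*

**Lemma 2 (Which edges does selection orient?).** *If $\Gamma_\pi$ has the skeleton of $\mathcal G_A$, the two graphs agree on every edge with an anchored endpoint.*

**Lemma 3 (Which edges does it leave open?).** *Every DAG in $\mathcal E$ explains the data.*

Lemma 2 is the main step. It says that reversing an edge at an anchored variable forces an extra edge somewhere in the graph, whatever selection the rival invokes.

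**Theorem 2 (Graphical criterion for identifiability).** *For every $\mathcal G$, every $I$ and every $\theta\in\Theta^*$, the sparsest explanations of $(p^{(0)},p^{(1)})$ are exactly the DAGs in $\mathcal E$.*

In particular, $\mathcal E$ is a function of the data. Two generic models that produce the same data have the same anchored class, even if their targets and selection structures differ.

By the criterion of Hauser & Bühlmann (2012), $\mathcal E$ is the interventional Markov equivalence class of $\mathcal G_A$ for the targets $\varnothing$ and $\{j\}$, $j\in M$. So *one soft intervention after selection orients as much as a separate hard intervention on every anchored variable.* The essential graph of $\mathcal E$ is obtained by orienting the v-structures and all edges at $M$, and then applying the rules of Meek (1995a).

**Corollary 1 (One experiment identifies the DAG).** *Let $\theta\in\Theta^*$. Suppose that every source of $\mathcal G$ in $[D]$ is targeted, and that every variable is an ancestor of one selection variable. If no variable has all the others as parents, then $\mathcal G$ restricted to $[D]$ is the unique sparsest explanation. In general, the only ambiguity is the order among the vertices outside $\mathrm{core}([D])$.*

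This is Theorem 2 with $A=W_t=[D]$. An intervention on all variables meets the first hypothesis without any knowledge of the graph. If a selection variable has all variables as parents, the enrolled noise law is a generic tame tilt of the Gaussian. The corollary therefore also covers dependence of this form that comes from hidden confounding.

**Example 2.** In Example 1 the vertices $1$ and $D$ are nonadjacent, so every vertex is anchored. The $(D-2)!$ candidates reduce to one.

For a case where little selection is not enough, take $1\to2\to3$ with $I=\{1\}$ and select on variable $2$. Then $W_t=\{1,2\}$ has an empty core, and all three Markov equivalent DAGs explain the data, with suitable targets. Selecting on variable $3$ instead anchors everything. ∎

### 3.4 Individual Effects, Mechanisms and Targets

For $j\in A$, let $g_j^k(w_{\mathrm{fa}(j)})$ be the inverse of $f_j^k$ in its noise argument. For $j\in N$, put $g_j^k(w)=w_j$. Define $\tilde g_j^k$ as the inverse of $\tilde f_j^k$. Call a parent $l$ of $j$ *shielded* if $\mathrm{pa}(l)\subset\mathrm{pa}(j)$.

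**Theorem 3 (Beyond the graph).** *The following hold on a countable intersection of open dense subsets of $\Theta^*$. Let $j\in A\cap K$, and let $P^\circ$ be its set of shielded parents.*

1. *Every sparsest explanation has the true individual-level map $T$ on the coordinates $M$.*
2. *The inverse mechanisms of $j$ that occur in sparsest explanations are exactly*
$$\tilde g_j^k=\omega\big(g_j^k,(g_l^k)_{l\in P^\circ}\big),\qquad k=0,1,$$
*where $\omega$ is $C^1$ and is an increasing diffeomorphism in its first argument. So they are identified up to a relabeling of $\epsilon_j$ if and only if $P^\circ=\varnothing$.*
3. *If $j$ has an unshielded parent, then $j\in I$ if and only if every sparsest explanation has $\tilde f_j^0\ne\tilde f_j^1$.*

Part 1 recovers the unmeasured baseline values on $M$ of each treated subject. When $P^\circ=\varnothing$, part 2 gives each subject's response to any setting of the parents of $j$, although no such experiment was run. For $1\to2\to3\to S$, part 3 separates $I=\{1\}$ from $I=\{1,3\}$, which imply the same CIs and invariances.

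## 4 Algorithm: Causal Discovery by Sparsest Transport

The results above give a procedure modeled on the sparsest permutation algorithm of Raskutti & Uhler (2018).

- **Step 1. Unchanged variables.** Let $\hat N$ be the set of variables whose two marginals agree.
- **Step 2. Transport graphs.** For each order $\pi$ that begins with $\hat N$, compute $T^\pi$ and $\Gamma_\pi$.
- **Step 3. Sparsest graphs.** Return the graphs $\Gamma_\pi$ with the fewest edges, with their maps $T^\pi$.

**Theorem 4 (Soundness and completeness).** *Given the exact distributions of any $\theta\in\Theta^*$, the procedure returns exactly the DAGs in $\mathcal E$. Each returned map equals $T$ on $M$.*

## 5 Conclusion and Limitations

For rank-preserving mechanisms, selection before an intervention makes individual-level behavior visible in unpaired data. We have characterized what this reveals about the graph and about the anchored mechanisms. Often a single experiment determines the whole DAG.

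Several limits should be stated.

- The model excludes discrete variables, hard enrollment thresholds and interventions that inject fresh randomness.
- Linear and additive-noise mechanisms have low-rank Jacobians, so they lie in the exceptional set of our rank test.
- Completeness is relative to Definition 2, which does not penalize a rival for extra targets or complex selection. Under faithfulness, CIs and invariances can add information among unaffected or unanchored variables.
- The procedure searches over all orders and uses exact distributions. We give no finite-sample guarantee and report no experiments.

## Appendix A. Proofs of Main Results

Throughout, $\phi$ is the standard Gaussian density. The functions $\psi_1,\psi_2,\ldots\in C_c^\infty(\mathbb R)$ are nonzero, have disjoint supports, and satisfy $\int\psi_r\phi=0$. The smooth function $\chi:\mathbb R\to[0,1]$ equals $0$ on $(-\infty,\frac13]$ and $1$ on $[\frac23,\infty)$. When we construct a model, every mechanism not mentioned is $f=\epsilon$, and every $\sigma_t$ not mentioned is $0$.

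We use four facts about $\mathrm{rk}_{ab}$.

- It is subadditive.
- A function free of $y_b$ has rank at most one, and multiplying by a function free of $y_a$ does not increase rank.
- An upper bound on the rank survives pointwise limits.
- Applying $\partial/\partial y_b$ does not increase rank. Indeed, the sections $y_a\mapsto h(y)$ span a space whose dimension is the rank, and a finite-dimensional space contains the limits of its difference quotients.

### A.1 Proof of Theorem 1

The map $\tilde T=\tilde F_1\circ\tilde F_0^{-1}$ sends $p^{(0)}$ to $p^{(1)}$. It acts bijectively on each initial segment of coordinates, and $\tilde T_b$ is increasing in $x_b$. Hence $C_b^1(\tilde T(x))=C_b^0(x)$ for all $b$, so $\tilde T=T^\pi$.

Let $a\prec b$ with $a\notin P:=\mathrm{pa}_{\mathcal H}(b)$. The shared noise gives $\tilde g_b^1(T^\pi(x))=\tilde g_b^0(x)$, and the right side is free of $x_a$. Differentiating in $x_a$,

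$$J^\pi_{ba}(y)=-\sum_{l\in P}\frac{\partial_l\tilde g_b^1}{\partial_b\tilde g_b^1}(y_P,y_b)\;J^\pi_{la}(y).\tag{A.1}$$

In each term the first factor is free of $y_a$ and the second is free of $y_b$. So $\mathrm{rk}_{ab}(J^\pi_{ba})\le|P|<D$. ∎

### A.2 Genericity

Say that $\theta_n\to\theta$ *boundedly* if all functions converge in $C^\infty_{\rm loc}$, and the derivative bounds and the lower bound on $\partial_\epsilon f$ are uniform in $n$. Convergence in $\Theta$ implies bounded convergence.

A *test function* $\Phi(\theta,z)$, $z\in\mathbb R^q$, is built by finitely many sums, products, compositions and spatial derivatives from the coordinates of $z$, the mechanisms and their inverses, the marginal distribution functions of $p^{(k)}$, and the maps $T^\pi,R^\pi$. The minors that define $\Gamma_\pi$ are examples.

**Lemma 4 (One witness suffices).** *Test functions are continuous under bounded convergence. If $\Phi$ is nonzero at one point, then $\{\Phi\ne0\}$ is open and dense in $\Theta\times\mathbb R^q$.*

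*Proof. Continuity.* Along a boundedly convergent sequence, the maps $F_k$ are uniformly bi-Lipschitz. They and their inverses have uniformly bounded derivatives of each positive order, and converge in $C^\infty_{\rm loc}$. We have

$$p^{(k)}(y)\propto\phi(F_k^{-1}y)\,\det\nabla F_k^{-1}(y)\,\exp\sum_t\sigma_t(F_0F_k^{-1}y).\tag{A.2}$$

So each derivative of $p^{(k)}$ converges locally uniformly under a common bound $Ce^{-c|y|^2}$. By dominated convergence, all marginal densities and conditional distribution functions are smooth and converge in $C^\infty_{\rm loc}$. The maps $C^k$ are diffeomorphisms onto $(0,1)^D$, so their inverses converge too. This proves continuity, and hence openness.

*Gluing.* Given $\theta_0,\theta_1$, combine corresponding functions $u_0,u_1$ into

$$u_0+\chi_n\cdot(u_1-u_0),\qquad \chi_n(w)=1-\chi\big(n^{-1}\log(1+|w|^2)\big).$$

Every derivative of $\chi_n$ of positive order is $O(n^{-1}(1+|w|)^{-1})$, while $u_1-u_0=O(1+|w|)$. For large $n$ these are therefore valid parameters. They differ from $\theta_0$ by compactly supported functions and converge boundedly to $\theta_1$.

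*Density.* Let $\Phi(\theta_1,z_1)\ne0$ and let $(\theta_0,z_0)$ be arbitrary. By gluing, we may assume that $\theta_1-\theta_0$ has compact support. Convolve both parameters with a narrow Gaussian. This moves them arbitrarily little in $\Theta$ and keeps $\Phi(\theta_1,z_1)\neq0$. Their functions are now entire, with derivatives of positive order bounded on strips around the real space. The difference $\theta_1-\theta_0$ is itself bounded on such strips.

Put $\theta_\lambda=(1-\lambda)\theta_0+\lambda\theta_1$. Consider maps of $(\lambda,w)$ that are real at real points and extend holomorphically, with bounded first derivatives, to a complex neighborhood of $[0,1]\times\mathbb R^m$ of uniform width. The functions of $\theta_\lambda$ belong to this class.

The class is closed under composition, because its members send thin neighborhoods into thin neighborhoods. It also contains the inverse mechanisms. Indeed, $\partial_\epsilon f$ is bounded below, and second derivatives are bounded by Cauchy's estimate, so the implicit function theorem applies with a uniform radius.

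Hence the right side of (A.2) is holomorphic in $(\lambda,y)$ on such a neighborhood, and is bounded there by $Ce^{-c|y|^2}$. Its integrals over real lines and half-lines are holomorphic. By the analytic implicit function theorem, $T^\pi$ and $R^\pi$ are real-analytic in $(\lambda,y)$.

Thus $\lambda\mapsto\Phi(\theta_\lambda,(1-\lambda)z_0+\lambda z_1)$ is analytic on $[0,1]$ and nonzero at $1$. It is therefore nonzero at arbitrarily small $\lambda>0$. ∎

**Lemma 5 (Affected variables can imitate targets).** *For every $\theta\in\Theta(\mathcal G,A)$ there are $\theta_n\in\Theta(\mathcal G,I)$ and $L_n\to\infty$ with the following property. After $L_n\mathbf 1_A$ is subtracted from $Y$, the models $\theta_n$ converge boundedly to $\theta$.*

*Proof.* By gluing, approximate $\theta$ boundedly by parameters whose mechanisms satisfy $|f_j^k-\epsilon|\le c_n$ for some finite $c_n$. Fix $n$ and take $L=L_n\ge\max(n,c_n)$. Keep the $\sigma_t$ and the mechanisms on $N$.

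For $j\in I$, use $f_j^0$ at baseline and $L+f_j^1(w-L\mathbf 1_A,\epsilon)$ under the intervention. For $j\in A\setminus I$, choose a parent $m\in A$ and use, in both worlds,

$$\big(1-\chi(w_m/L)\big)\,f_j^0(w,\epsilon)+\chi(w_m/L)\,\big(L+f_j^1(w-L\mathbf 1_A,\epsilon)\big).$$

The two interpolated functions differ by at most $3L$, so the derivative bounds are uniform in $n$. The derivative in $\epsilon$ is a convex combination and stays bounded below. On any compact set and for large $n$, the mechanism equals $f_j^0$, and its recentered version equals $f_j^1$. ∎

Translating $Y$ does not change $\Gamma_\pi$. So if $a\to b\in\Gamma_\pi$ for some parameter in $\Theta(\mathcal G,A)$, Lemmas 4 and 5 give the same edge on an open dense subset of $\Theta(\mathcal G,I)$. The models of Lemma 5 also change the marginal of every $j\in A$ when $n$ is large, so this too holds on an open dense set.

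Let $\Theta^*$ be the intersection of these finitely many sets. By construction:

> **(★)** If $a\prec b$ and $a\to b\notin\Gamma_\pi$ at one $\theta\in\Theta^*$, then $\mathrm{rk}_{ab}(J^\pi_{ba})<D$ at every parameter in $\Theta(\mathcal G,A)$.

### A.3 A Perturbation Lemma and the Proof of Lemma 1

Fix $a\prec b$ and let $B=\{l:l\preceq b\}$. The function $J^\pi_{ba}$ depends only on the marginals on $B$, so we work on $\mathbb R^B$. Write $\tilde x=R^\pi(y)$. Let $V$ be the vector field $\partial/\partial\tilde x_a$, that is, $Vh=\sum_lJ^\pi_{la}\,\partial_lh$.

The families used below add $\gamma$ times a bounded tame function to a mechanism or to a $\sigma_t$. By (A.2), their densities and conditional distribution functions are jointly smooth in $(\gamma,y)$.

**Lemma 6 (Rank bound for scores).** *Let $(p_\gamma^{(0)},p_\gamma^{(1)})$ be such a family on $\mathbb R^B$, with scores $\rho^k=\partial_\gamma\log p_\gamma^{(k)}|_{\gamma=0}$. Suppose that $\mathrm{rk}_{ab}(J^\pi_{ba})<D$ for all small $\gamma$. Suppose also that at $\gamma=0$, coordinates $a$ and $b$ are independent given the rest under both densities. Then, with $V$ and $\tilde x$ taken at $\gamma=0$,*

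$$\mathrm{rk}_{ab}\Big(V\big[\rho^0(\tilde x)-\rho^1(y)\big]\Big)<2D.$$

*Proof.* Expand $C_b^k=u^k+\gamma\eta^k+O(\gamma^2)$. Neither $u^0$ nor $u^1$ depends on coordinate $a$. Differentiating $C_b^0=C_b^1\circ T^\pi$ in $x_a$ and letting $\gamma\to0$ gives

$$\gamma^{-1}\sum_{l\in B}\partial_lu^1(y)\,J^{\pi,\gamma}_{la}(y)\;\longrightarrow\;V\big[\eta^0(\tilde x)-\eta^1(y)\big].$$

Each $\partial_lu^1$ is free of $y_a$. So the terms with $l\ne b$ have rank at most one, and the term $l=b$ has rank at most $D-1$. The limit has rank at most $2D-2$.

Now apply $V'=(\partial_bu^1)^{-1}\partial/\partial y_b$, which does not increase rank. Use the coordinates $(\tilde x_{B\setminus b},u)$, where $u=u^1(y)=u^0(\tilde x)$. In them, $V=\partial/\partial\tilde x_a$ and $V'=\partial/\partial u$, so the two fields commute.

Moreover, $V'[\eta^0(\tilde x)]$ and $V'[\eta^1(y)]$ are the ratios $\partial_b\eta^k/\partial_bu^k$, evaluated at $\tilde x$ and $y$ respectively. These are the scores of the conditional densities of coordinate $b$. They differ from $\rho^0(\tilde x)$ and $\rho^1(y)$ by functions free of $y_b$. The field $V$ keeps such functions free of $y_b$, so their total contribution has rank at most one. ∎

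**Proof of Lemma 1.** Let $j\in A$, and let $\rho$ be a smooth compactly supported function of $y_j$ and some parents of $j$, with $\int\rho\,\phi(y_j)\,dy_j=0$. The mechanism

$$f_j^1(w,\epsilon)=\epsilon-\gamma\,\phi(\epsilon)^{-1}\int_{-\infty}^{\epsilon}\rho(w,e)\phi(e)\,de$$

perturbs $p^{(1)}$ with score $\rho$ and leaves $p^{(0)}$ fixed.

Suppose that $a\prec b$ and $a\to b\notin\Gamma_\pi$. In each case below there is no selection, and at $\gamma=0$ both marginals on $B$ are standard Gaussian. By (★) and Lemma 6, $\partial_a\mathbb E[\rho\mid y_B]$ must have rank less than $2D$. We exclude each case by obtaining rank $2D$. All sums run over $r\le2D$.

1. *The vertices $a,b$ are adjacent.* Perturb the head of their edge with $\rho=\sum_r\psi_r(y_a)\psi_r(y_b)$.
2. *There is a collider $a\to c\leftarrow b$ with $c\prec b$.* Perturb $c$ with $\rho=\psi_1(y_c)\sum_r\psi_r(y_a)\psi_r(y_b)$.
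3. *There is a non-collider $a-c-b$ with $b\prec c$.* Write $\{a,b\}=\{v,w\}$ with $c\to v$. Use the edge between $c$ and $w$ to make that pair standard Gaussian with correlation $\frac12$ in both worlds. Perturb $v$ with $\rho=\sum_r\psi_r(y_c)\psi_r(y_v)$. Then
$$\mathbb E[\rho\mid y_B]=\sum_r\mathbb E[\psi_r(Y_c)\mid y_w]\,\psi_r(y_v).$$
The first factors are linearly independent, because Gaussian convolution is injective. Both families of factors vanish at infinity, so their derivatives are linearly independent too.

Case 1 proves the first claim. If the skeletons agree, cases 2 and 3 show that an unshielded triple is a collider in $\mathcal G_A$ exactly when its middle vertex comes last in $\pi$. This proves the second claim. ∎

### A.4 Proof of Lemma 2

Assume that $\Gamma_\pi$ has the skeleton of $\mathcal G_A$. By Lemma 1 it has the same v-structures. Call an edge $i\to j$ of $\mathcal G_A$ *reversed* if $j\prec i$. Call a vertex *bad* if it lies on a reversed edge. Fix $t$. We must show that $\mathrm{core}(W_t)$ has no bad vertex.

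A *stage* is an ancestral set $W\subset W_t$ whose vertices all precede those of $W_t\setminus W$. For a nonempty stage, let $Q$ be the set of sinks of $\mathcal G_A[W]$, let $b$ be its last vertex in $\pi$, and let $B=\{l:l\preceq b\}$. A reversed edge with an endpoint in $W$ lies inside $B$, since its other endpoint is either a parent or an earlier child.

A *base model* is a model on $\mathcal G_A[B]$ with targets $A\cap B$ and no selection. In a base model, $x=T^{-1}(y)$ is the true baseline value, and $\tilde x=R^\pi(y)$ is the baseline value assigned by the order $\pi$.

**Lemma 7 (Selection exposes baseline values).** *Let $a\in W\setminus\{b\}$ be nonadjacent to $b$, and let $V=\partial/\partial\tilde x_a$. Then either $x_Q\equiv\tilde x_Q$ in every base model, or $Vx_Q\equiv0$ in every base model.*

*Proof. A point where four quantities are nonzero.* Suppose that both alternatives fail.

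For each $v\in W$, some base model has $\partial x_Q/\partial y_v\ne0$. To see this, take $Y=\epsilon$, and let the baseline be a linear chain with unit coefficients from $v$ to a vertex of $Q$.

Apply Lemma 4 to the space of base models. It gives a single base model and a point $y^*$ at which all four vectors

$$x_Q-\tilde x_Q,\qquad Vx_Q,\qquad \partial x_Q/\partial y_a,\qquad \partial x_Q/\partial y_b$$

are nonzero. Choose a linear form $\ell$ that vanishes on none of them. Put $\mu=\ell(x_Q)$ and $\tilde\mu=\ell(\tilde x_Q)$.

*Selecting on $\mu$.* Let $\alpha\in C_c^\infty(\mathbb R)$. Each $v\in Q\cup(W_t\setminus W)$ has a child $n(v)$ in $(W_t\setminus W)\cup\{S_t\}$, because $W$ is ancestral and $Q$ consists of its sinks. Set $\beta_v=\ell_v$ for $v\in Q$ and $\beta_v=1$ otherwise. Extend the base model by

$$f_c^0=f_c^1=\sum_{n(v)=c}\beta_vw_v+\delta\epsilon_c\quad(c\in W_t\setminus W),\qquad \sigma_t=\gamma\,\alpha\Big(\sum_{n(v)=S_t}\beta_vw_v\Big)-1.$$

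For $\delta>0$ and small $\gamma$ this is a parameter in $\Theta(\mathcal G,A)$, so (★) applies.

The argument of $\alpha$ is $\ell(X_Q)+\delta\sum_c\epsilon_c$, and the vertices $c$ lie outside $B$. Integrating them out gives the base model with a selection function of $\ell(X_Q)$. Its logarithm converges boundedly to $\gamma\alpha(\ell(X_Q))-1$ as $\delta\to0$. By continuity, $\mathrm{rk}_{ab}(J^\pi_{ba})<D$ also holds for the base model under this limiting selection.

*The contradiction.* A common child of $a$ and $b$ forms a v-structure, so it comes after $b$ and lies outside $B$. Hence at $\gamma=0$ no factor of either density involves both $a$ and $b$. Lemma 6 applies and gives

$$\mathrm{rk}_{ab}\big(\alpha'(\tilde\mu)\,V\tilde\mu-\alpha'(\mu)\,V\mu\big)<2D\quad\text{for every }\alpha\in C_c^\infty(\mathbb R).\tag{A.3}$$

Take a small closed square around $y^*$ in the $(y_a,y_b)$-plane. On it, $\mu$ and $\tilde\mu$ have disjoint ranges, and $V\mu$, $\partial_a\mu$ and $\partial_b\mu$ do not vanish.

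Almost every $2D\times2D$ grid in this square has pairwise distinct values of $\mu$. Indeed, the difference between any two of these values has nonvanishing gradient in the grid coordinates. Fix such a grid. Choose $\alpha$ to vanish near the range of $\tilde\mu$, with $\alpha'(\mu)=1$ at the diagonal grid points and $\alpha'(\mu)=0$ at the others. The resulting matrix is diagonal and invertible, contradicting (A.3). ∎

**Two building blocks.** In a base model, let $\xi_l$ be the Gaussian quantile of $C_l^1(y)=C_l^0(\tilde x)$. Let $\epsilon=F_1^{-1}(y)$, so that $x=F_0(\epsilon)$.

- If the baseline mechanisms use no reversed edge, then $F_0$ is triangular in $\pi$. Hence $\tilde x=F_0(\xi)$.
- To *rotate* a reversed edge $i\to j$ is to take $Y_j=\frac35Y_i+\frac45\epsilon_j$ and $Y_l=\epsilon_l$ for $l\ne j$. Since $j\prec i$, we have $\xi_j=y_j$ and $\xi_i=\frac54(y_i-\frac35y_j)$. Therefore
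$$\epsilon_i=\tfrac45\xi_i+\tfrac35\xi_j,\qquad \epsilon_j=\tfrac45\xi_j-\tfrac35\xi_i,\qquad \epsilon_l=\xi_l\ \text{ otherwise}.$$

The models below alter mechanisms only at heads of edges of $\mathcal G_A[B]$. These vertices lie in $A$, so all of them are base models.

**The induction.** We show by induction on $|W|$ that the core of a stage $W$ has no bad vertex. The empty stage is trivial. Since $W_t$ is a stage, this proves the lemma.

First, $\mathrm{core}(W)$ is itself a stage. Let $c\in W\setminus\mathrm{core}(W)$. It is adjacent to all other vertices of $W$, and the core is ancestral, so $c$ is a child of every core vertex.

- If $w,w'\in W$ are nonadjacent, then $w\to c\leftarrow w'$ is a v-structure. So $w,w'\prec c$.
- Any other core vertex $v$ is adjacent to all other vertices of $W$ and is a parent of such a $w$. Then $w-v-w'$ is an unshielded non-collider, so $v$ precedes $w$ or $w'$. Again $v\prec c$.

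By induction we may therefore assume $W=\mathrm{core}(W)\neq\varnothing$.

**Case 1: some $a\in Q\setminus\{b\}$ is nonadjacent to $b$.** In the base model $X=Y=\epsilon$ we have $Vx_a=1$. By Lemma 7, $x_Q\equiv\tilde x_Q$ in every base model.

Suppose that $W$ has a bad vertex. Follow a directed path in $W$ from it to some $q\in Q$, and let $v$ be the last bad vertex on this path. Let the baseline be the unit linear chain along the path from $v$ to $q$. It uses no reversed edge.

Rotate a reversed edge at $v$. Its other endpoint is bad, so it is not on the chain. Then $x_q-\tilde x_q=\epsilon_v-\xi_v\not\equiv0$, a contradiction.

**Case 2: every vertex of $Q\setminus\{b\}$ is adjacent to $b$.** Then $Q$ is a single vertex $z$. Indeed, sinks are pairwise nonadjacent, so if $b\in Q$ then $Q=\{b\}$. If $b\notin Q$, two sinks would be children of $b$ in $\mathcal G_A$, yet would form a v-structure at $b$ in $\Gamma_\pi$.

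Since $W=\mathrm{core}(W)$, the vertex $z$ has a non-neighbor in $W$. The last three vertices of a shortest directed path from it to $z$ give

$$a\to m\to z,\qquad a\text{ nonadjacent to }z.$$

We choose this triple with care when $W^-=W\setminus\{z\}$ differs from its own core. In that case some vertex of $W^-$ has all other vertices of $W^-$ as parents. That vertex is a parent of $z$, because $z$ is the only sink of $W$. We take it as $m$, with $a$ any non-neighbor of $z$ in $W$.

The vertex $a$ is distinct from $b$ and nonadjacent to it. This is clear if $b=z$. Otherwise $b\to z$, so $a\ne b$, and an edge between $a$ and $b$ would give $\Gamma_\pi$ a v-structure $a\to b\leftarrow z$ that $\mathcal G_A$ lacks.

Since $V\tilde x_z=0$, both alternatives of Lemma 7 imply

$$Vx_z\equiv0\quad\text{in every base model}.\tag{A.4}$$

We use (A.4) four times.

*(i) Neither $a\to m$ nor $m\to z$ is reversed.* If $a\to m$ is reversed, rotate it and take the baseline $X_z=X_m+\epsilon_z$. At baseline $X_a$ is standard Gaussian and independent of everything else, so $V=\partial/\partial\xi_a$. But $x_z=\frac45\xi_m-\frac35\xi_a+\xi_z$, which contradicts (A.4). So $a\prec m$. Then $m\prec z$ as well, since otherwise $\Gamma_\pi$ has a new v-structure at $m$.

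In (ii) and (iii) the baseline is the unit chain $a\to m\to z$. For this baseline,

$$x_z=\epsilon_a+\epsilon_m+\epsilon_z,\qquad V=\partial/\partial\xi_a-\partial/\partial\xi_m.$$

*(ii) Neither $a$ nor $m$ is bad.* By (i), a reversed edge at one of them has its other endpoint outside $\{a,m,z\}$. Rotating it gives $Vx_z=\pm\frac15$, which contradicts (A.4).

*(iii) The vertex $z$ is not bad.* Let $i\to j$ be reversed with $z\in\{i,j\}$. By (ii), neither endpoint is $a$ or $m$. We claim that $m\to j$. This is clear if $j=z$. If $i=z$, then $\Gamma_\pi$ has $j\to z\leftarrow m$, which is not a collider in $\mathcal G_A$. So $j$ and $m$ are adjacent, and acyclicity gives $m\to j$. As $m$ is not bad, $m\prec j\prec i$.

Take $Y_j=\epsilon_j+\sin Y_m\sin Y_i$. Then $\epsilon_l=\xi_l$ for $l\notin\{i,j\}$, and $\epsilon_z=h(\xi_m,\xi_i,\xi_j)$ for a smooth function $h$.

At $\xi_m=0$ we have $h=\xi_z$. At $\xi_m=1$ we have $h\not\equiv\xi_z$, for the following reasons.

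- If $z=j$, then $\epsilon_j$ depends on $y_i$, whereas $\xi_j$ does not.
- If $z=i$, equality would make $Y_i$ independent of $Y_j$ given $Y_m=1$, which is false.

Hence $Vx_z=-\partial h/\partial\xi_m\not\equiv0$, which contradicts (A.4).

*(iv) No parent $v\ne a$ of $m$ is bad.* Otherwise rotate a reversed edge at $v$. By (ii) and (iii), it avoids $a$, $m$ and $z$. Take the baseline $X_m=\sin X_v\sin X_a+\epsilon_m$ and $X_z=X_m+\epsilon_z$, which uses no reversed edge. Then

$$x_z-\tilde x_z=(\sin\epsilon_v-\sin\xi_v)\sin\xi_a.$$

We have $\xi_l=\tilde x_l$ for $l\notin\{m,z\}$. So $Vx_z=(\sin\epsilon_v-\sin\xi_v)\cos\xi_a\not\equiv0$, which contradicts (A.4).

We can now finish. If $b\ne z$, the edge $b\to z$ would be reversed, contrary to (iii). So $b=z$, and $W^-$ is a stage. If $W^-$ is its own core, it has no bad vertex by induction. Otherwise $W^-$ consists of $m$ and its parents, which (ii) and (iv) cover. ∎

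### A.5 Proofs of Lemma 3 and Theorems 2 and 4

**Proof of Lemma 3.** The baseline values of the parents of $S_t$ are functions of $Y_{W_t}$. So for $k=0,1$,

$$p^{(k)}(y)\propto\prod_j\kappa_j^k(y_j\mid y_{\mathrm{pa}_{\mathcal G}(j)})\prod_ts_t^k(y_{W_t}),$$

where the $\kappa_j^k$ are the unselected conditional densities. Each extra factor $s_t^k$ is a function on an ancestral set whose core lies in $M$.

The set $M$ is ancestral. Integrate out the vertices outside $M$ in reverse topological order. When $j$ is reached, it has no remaining child. Suppose that an extra factor on $W$ contains $j$. Then $j$ is a sink of $W$ outside $\mathrm{core}(W)$, so $W=\mathrm{fa}(j)$.

Thus every factor containing $y_j$ is a function of $y_{\mathrm{fa}(j)}$. The conditional law of $y_j$ given the remaining variables therefore depends only on its parents. Integration leaves either a constant or an extra factor on $W\setminus\{j\}$, which is ancestral and has the same core. The argument repeats, and gives

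$$p^{(k)}(y)=p^{(k)}(y_M)\prod_{j\notin M}p^{(k)}(y_j\mid y_{\mathrm{pa}(j)}).\tag{A.5}$$

Let $\mathcal H\in\mathcal E$. Replace the first factor of (A.5) by $\phi(y_M)$. The resulting density is Markov to $\mathcal G_A$. It is also Markov to $\mathcal H$, because DAGs with the same skeleton and v-structures have the same Markov distributions (Verma & Pearl, 1991). Since $M$ is ancestral in $\mathcal H$, it follows that (A.5) also holds with the parents taken in $\mathcal H$.

Now build the explanation.

- On $N$, use identity mechanisms with noise $X_N$.
- On $M\cap A$, use the true mechanisms and noises. Give $(X_N,\epsilon_{M\cap A})$ its law among enrolled subjects.
- For $j\notin M$, use a fresh independent Gaussian noise and the conditional quantile mechanism of $p^{(k)}(y_j\mid y_{\mathrm{pa}_{\mathcal H}(j)})$.

This reproduces both distributions. ∎

**Proof of Theorems 2 and 4.** For $\theta\in\Theta^*$ we have $\hat N=N$. Let $\pi$ begin with $N$. Then $T^\pi$ is the identity on $N$, so these vertices are sources of $\Gamma_\pi$. By Lemmas 1 and 2, $\Gamma_\pi$ has at least as many edges as $\mathcal G_A$, and equality implies $\Gamma_\pi\in\mathcal E$.

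Any explanation $\mathcal H$ has a topological order that begins with $N$, and contains the corresponding $\Gamma_\pi$ by Theorem 1. So $\mathcal H$ has at least as many edges as $\mathcal G_A$, and equality implies $\mathcal H=\Gamma_\pi\in\mathcal E$.

Conversely, each $\mathcal H\in\mathcal E$ is an explanation by Lemma 3. It is therefore sparsest, and it equals $\Gamma_\pi$ for any of its topological orders that begins with $N$.

Finally, $M$ is ancestral in every member of $\mathcal E$ and induces the same subgraph in each. Theorem 1, applied to the marginals on $M$, shows that all sparsest explanations have the same individual-level map on $M$. The true model is one of them, once the mechanisms on $N$ are replaced by identities with noise $X_N$. So that map is $T$. ∎

### A.6 Proof of Theorem 3

Part 1 was just proved. Put $P=\mathrm{pa}(j)$ and $P'=P\setminus P^\circ$. Let $J=\nabla T\circ T^{-1}$ on the coordinates $M$. The maps

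$$\Lambda_k(w)=\big(g_j^k(w),\,(g_l^k(w))_{l\in P^\circ},\,w_{P'}\big)$$

are triangular diffeomorphisms of $\mathbb R^{\mathrm{fa}(j)}$.

*Part 2.* For $w\in\mathbb R^{\mathrm{fa}(j)}$, let $E(w)$ be the span of the vectors $(J_{la}(y))_{l\in\mathrm{fa}(j)}$, over all $a\in M\setminus\mathrm{fa}(j)$ and all $y$ with $y_{\mathrm{fa}(j)}=w$.

We first show that, generically, $\dim E(w)\ge|P'|$ on a dense set of $w$. For each $l\in P'$ choose a parent $a_l\notin P$. Consider the test function

$$\det\big(J_{l'a_l}(y^l)\big)_{l,l'\in P'},$$

where the points $y^l$ agree on $\mathrm{fa}(j)$. Take $X=\epsilon$ and $Y_l=\epsilon_l+\psi_l(Y_{a_l})$ for $l\in P'$. If $\psi_l'(y^l_{a_l})\ne0$ for every $l$, the matrix is diagonal and invertible. By Lemmas 4 and 5, for each rational ball there is an open dense set of parameters with $\dim E(w)\ge|P'|$ somewhere in that ball. We intersect these countably many sets.

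Now take a sparsest explanation. By part 1, each of $\tilde g_j^1$, $g_j^1$ and $g_l^1$ for $l\in P^\circ$ becomes a function of $x_{\mathrm{fa}(j)}$ when composed with $T$. So their gradients at $w$ annihilate $E(w)$.

The $1+|P^\circ|$ gradients of $g_j^1$ and the $g_l^1$ are linearly independent. Where $\dim E(w)\ge|P'|$, they therefore span the annihilator. In the coordinates $\Lambda_1$, the derivatives of $\tilde g_j^1$ along $w_{P'}$ thus vanish on a dense set, and by continuity everywhere. Hence $\tilde g_j^1=\omega(g_j^1,g^1_{P^\circ})$. Composing with $T$ gives the same formula for $k=0$. The required properties of $\omega$ follow from those of $\tilde g_j^1$.

Conversely, any such $\omega$ only redefines the $j$-th noise of the true explanation. It therefore yields another explanation with graph $\mathcal G_A$.

*Part 3.* If $j\notin I$, the true explanation leaves the mechanism of $j$ unchanged.

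Let $j\in I$ and $a\in P'$, and put $\Psi=\Lambda_1\circ\Lambda_0^{-1}$. Suppose that a sparsest explanation has $\tilde g_j^0=\tilde g_j^1$. Then part 2 gives $\omega\circ\Psi=\omega$, where $\omega$ depends only on the coordinates $j$ and $P^\circ$. The map $\Psi$ is triangular with $j$ last, so the computation (A.1) gives

$$\mathrm{rk}_{aj}\big((\partial_a\Psi_j)\circ\Psi^{-1}\big)\le|P^\circ|<D.\tag{A.6}$$

Consider the parameter in $\Theta(\mathcal G,I)$ whose only nontrivial mechanism is $f_j^1=\epsilon+\gamma\sum_{r\le D}\psi_r(w_a)\psi_r(\epsilon)$. There the function in (A.6) equals

$$-\partial_af_j^1/\partial_\epsilon f_j^1=-\gamma\sum_{r\le D}\psi_r'(w_a)\psi_r(\epsilon)+O(\gamma^2),$$

which has rank at least $D$ for small $\gamma\ne0$. By Lemma 4, (A.6) fails on an open dense set of parameters. On that set, every sparsest explanation targets $j$. ∎

## Appendix B. Related Work

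**Selection and intervention.** The setting is due to Dai et al. (2025), whose graph adapts the twin network of Balke & Pearl (1994). Luo et al. (2026) and Hou et al. (2026) treat selection that acts after the intervention, together with latent variables. Hou et al. show that one single-target intervention per variable is sufficient, and in the worst case necessary, to identify their ancestral graph. These works use CIs and invariances and make no monotonicity assumption.

**Identification from few environments.** Montagna (2026) and Montagna & Locatello (2026) identify nonlinear invertible models from a base environment and two auxiliary ones. There the mechanisms are fixed and the independent noises change in distribution. We use one auxiliary environment, allow every mechanism to change, and allow rivals arbitrarily dependent noise. Neither result contains the other. Brehmer et al. (2022) also exploit noise shared across an intervention, but observe each unit both before and after it.

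**Monotone mechanisms and transport.** The identity $\tilde F_1\circ\tilde F_0^{-1}=T^\pi$ in Theorem 1 is the classical uniqueness of triangular transport. Monotonicity is known to identify counterfactuals when the graph or order is given (Javaloy et al., 2023; Nasr-Esfahany et al., 2023). Torgovitsky (2015) and D'Haultfœuille & Février (2015) identify monotone mechanisms with dependent noise from a discrete instrument, given the triangular structure and the exclusion restrictions. Those are the closest precedents for Theorem 3. Here the order and the exclusions are themselves unknown. Akbari et al. (2023) use triangular maps for discovery from one distribution, reaching the Markov equivalence class in the absence of further functional assumptions.

**Genericity.** Passing from one witness to a generic statement follows the pattern of Meek (1995b). Boeken et al. (2024) develop open-dense versions of faithfulness for nonparametric Bayesian networks.
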